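# Private Core Decomposition with Two Thresholds Requires Polynomial Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhulipala, Li, and Liu [DLL23] showed that all $k$-cores of an $n$-vertex graph can be released under $\varepsilon$-edge differential privacy with additive error $O(\log(n)/\varepsilon)$ and no multiplicative error. Their tool is a sparse vector technique designed for threshold-based graph algorithms. We show that this guarantee does not survive a second threshold. Let $n^{-1/2}\le\varepsilon\le1$ and $n^{-O(1)}\le\delta\le c\varepsilon^2$, for a small constant $c$. The optimal purely additive error for releasing all $(a,b)$-cores of a bipartite graph under $(\varepsilon,\delta)$-edge differential privacy is
$$\Theta\Big(\big(n\log(1/\delta)/\varepsilon^2\big)^{1/3}\Big).$$
The lower bound holds even when the answer is requested for only one vertex. The same bounds hold for directed and two-layer graphs.

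For pure privacy and the same range of $\varepsilon$, we give a local protocol whose error is within $O(\log^{2/3}n)$ of our central lower bound. For graphs with any constant number $L\ge3$ of layers, the optimal error at constant $\varepsilon$ is $\tilde\Theta(\sqrt n)$. Our main construction is a linear-size bipartite graph whose core displays the binary expansion of the thresholds, even when a large subgraph is attached to it.

## 1 Introduction

The $k$-core of a graph is its largest induced subgraph of minimum degree at least $k$. Many networks call for more than one degree threshold. In a bipartite graph of users and items, the *$(a,b)$-core*, or *bi-core*, requires degree $a$ of users and degree $b$ of items [LYL+19]. Directed cores have separate thresholds for out-degree and in-degree [GTV13], and multilayer cores have one threshold per layer [GBG17]. The same peeling procedure computes all of them.

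For one threshold, privacy is cheap. Dhulipala, Li, and Liu [DLL23] release the entire decomposition with additive error $O(\log(n)/\varepsilon)$, even in the local model. Their multidimensional AboveThreshold technique (MAT) charges a vertex once, however long the peeling lasts. For constant $\varepsilon$ this error is optimal [HSZ24, DHL+25]. It is natural to ask how much further such a guarantee extends.

Bi-cores are the first case to try. Every vertex still compares one degree with one threshold, and an edge still affects only two degrees. MAT releases any single bi-core, or any chain of bi-cores with increasing thresholds, with logarithmic error. We prove that the full decomposition nevertheless requires polynomial error from every private algorithm, and we determine how much.

### 1.1 Our Contributions

Throughout, $n$ is sufficiently large, $n^{-1/2}\le\varepsilon\le1$, and $L$ is a constant. Logarithms are natural, $[m]=\{0,\dots,m-1\}$, and $\mathbf 1$ is the all-ones vector.

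**Definition 1.1.** In an *$L$-threshold graph* on $n$ vertices, each vertex $v$ has a public nonempty set $I(v)\subseteq\{1,\dots,L\}$ and a private neighborhood $N_i(v)$ for each $i\in I(v)$. An edge between distinct vertices $u,v$ puts $v$ in one neighborhood of $u$, and $u$ in one neighborhood of $v$. For $k\in\mathbb R^L$, the *core* $C(k)$ is the largest set $S$ such that $|N_i(v)\cap S|\ge k_i$ for all $v\in S$ and $i\in I(v)$.

Ordinary graphs have $L=1$. A bipartite graph with public sides $U,W$ has $I=\{1\}$ on $U$ and $I=\{2\}$ on $W$. In a directed graph, $N_1$ and $N_2$ are the out- and in-neighborhoods. In an $L$-layer graph, $N_i$ is the neighborhood in layer $i$.

**Definition 1.2.** A *$\zeta$-approximate decomposition* is a family of sets $\hat C(k)$, for $k\in\{0,\dots,n\}^L$, such that
$$C(k+\zeta\mathbf 1)\subseteq\hat C(k)\subseteq C(k-\zeta\mathbf 1).$$

For $L=1$ and integer $\zeta$, this is equivalent to the $(1,\zeta)$-approximation of core numbers in [DLL23]. Our main result is the following lower bound.

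**Theorem 1.3.** *There is a constant $c>0$ such that the following holds for $0\le\delta\le c\varepsilon^2$. If an $(\varepsilon,\delta)$-edge differentially private algorithm outputs a $\zeta$-approximate decomposition of every $n$-vertex bipartite graph with probability at least $2/3$, then*
$$\zeta\ge c\left(\frac{n\log\min\{n,1/\delta\}}{\varepsilon^2}\right)^{1/3}.$$
*This holds even if only the memberships of one designated vertex are requested and all edges not incident to it are public. It also holds for directed graphs and for two-layer graphs.*

When $\delta$ is at least inverse polynomial, the bound is tight up to a constant factor.

**Theorem 1.4.** *Let $L=2$ and $n^{-D}\le\delta\le1/2$ for a constant $D$. There is a polynomial-time $(\varepsilon,\delta)$-edge differentially private algorithm that always outputs an $O_D((n\log(1/\delta)/\varepsilon^2)^{1/3})$-approximate decomposition.*

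Requiring both pure privacy and the local model costs at most a further factor of $O(\log^{2/3}n)$ over the case $\delta=1/n$.

**Theorem 1.5.** *For $L=2$, there is an $\varepsilon$-local edge differentially private protocol that outputs an $O(n^{1/3}\log(n)/\varepsilon^{2/3})$-approximate decomposition with probability $1-O(1/n)$.*

A third threshold raises the exponent once more, and further thresholds do not.

**Theorem 1.6.** *For $L$-layer graphs with $L\ge3$ and $\delta\le c\varepsilon$, every $(\varepsilon,\delta)$-edge differentially private algorithm that succeeds with probability $2/3$ has error $\Omega(\sqrt{n/\varepsilon})$. With probability $1-O(1/n)$, $\varepsilon$-local protocols achieve error $O(\sqrt{n/\varepsilon}\,\log^{3/4}n)$ for $L=3$, and $O(\sqrt{n\log n}/\varepsilon)$ for every constant $L$.*

For pure privacy and constant $\varepsilon$, the optimal error in both the central and local models is therefore as follows.

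| Thresholds | Optimal additive error | Source |
|---|---|---|
| one | $\Theta(\log n)$ | [DLL23, HSZ24] |
| two | $\tilde\Theta(n^{1/3})$ | Theorems 1.3 and 1.5 |
| three or more | $\tilde\Theta(n^{1/2})$ | Theorem 1.6 |

Like the main theorem of [DLL23], these results concern purely additive error. If a factor $1+\eta$ is allowed in the thresholds, then $O(\log(n)/\eta)$ runs of MAT cover all bi-cores, so constant multiplicative slack removes the obstruction.

To prove Theorem 1.3, we raise $a$ and lower $b$ in steps of size about $\zeta$. Each of the roughly $n/\zeta$ resulting cores asks a new counting query about the neighbors of one vertex, which lie in a *pool* of vertices. A reconstruction argument then gives $\zeta\gtrsim\sqrt{n/\zeta}$.

The difficulty is that edges act in both directions. The vertices that select a query also receive support from the pool. The pool has at least about $n^{2/3}$ vertices, so its feedback can overwhelm a threshold change of size $n^{1/3}$. We build a *clock* that is immune to this feedback and enlarges the graph by only a constant factor.

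### 1.2 Related Work

Private core decomposition was introduced in [DLR+22] and improved in [DLL23, HSZ24]; the latter two papers were combined in [DHL+25]. Besides the central $\Omega(\log n)$ bound, [HSZ24] proves an $\Omega(\sqrt n)$ bound for non-interactive local protocols. We know of no earlier superlogarithmic central lower bound for bi-cores.

Applying MAT to $O(n/\zeta)$ chains gives error $O(\sqrt{n\log(n)/\varepsilon})$ for bi-cores under pure privacy. Advanced composition gives $\tilde O((n/\varepsilon^2)^{1/3})$ under approximate privacy. Theorem 1.4 removes the excess logarithms from the second bound, and Theorem 1.5 removes the need for $\delta>0$.

Our query lower bound adapts reconstruction attacks [DN03], including their Hadamard and product forms [DY08, KRSU10]. Its rate is familiar from unstructured linear queries [HT10]. We need a structured family that fits in a small graph. Cube-root bounds arise from a similar balance under continual observation [JRSS23], where updates to the input select the queries. Here the graph is static. Simulating circuits by peeling goes back to Anderson and Mayr [AM84].

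Our algorithms use three existing ideas. Bounded noise as a way to avoid a union bound is due to Dagan and Kur [DK22]. AboveThreshold with Gumbel noise, and its closed-form likelihood, appear in Durfee [Dur23]. The principle that a sparse input perturbation turns a log-curvature bound into pure privacy is due to Zou [Zou26]. We prove the versions that we need.

## 2 Differential Privacy Background

**Definition 2.1.** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-edge differentially private* if, for all graphs $G,G'$ differing in one edge and all events $E$,
$$\Pr[\mathcal M(G)\in E]\le e^\varepsilon\Pr[\mathcal M(G')\in E]+\delta.$$
The case $\delta=0$ is *pure* privacy. When inputs are sets or bit vectors, neighboring inputs differ in one element or bit.

We use the following standard facts [DR14].

**Lemma 2.2.**

1. *Post-processing preserves privacy.*
2. *If $\mathcal M$ is $(\varepsilon,\delta)$-private and $X,X'$ are at distance at most $g$, then $\Pr[\mathcal M(X)\in E]\le e^{g\varepsilon}(\Pr[\mathcal M(X')\in E]+\delta/\varepsilon)$.*
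3. *An algorithm is $(\varepsilon,\delta)$-private if, for each ordered pair of neighboring inputs with output laws $P,P'$, we have $\Pr_{o\sim P}[\log(P(o)/P'(o))>\varepsilon]\le\delta$.*

### 2.1 Local Edge Differential Privacy

In a local protocol, each vertex knows its own neighborhoods and publishes messages over a sequence of rounds. As in the algorithms of [DLL23], it may keep private random state between rounds. The protocol is *$\varepsilon$-local edge differentially private* if the whole transcript is $\varepsilon$-edge differentially private.

The probability of a transcript is a product with one factor per vertex. It therefore suffices that changing one adjacency bit of a vertex changes its factor by at most $e^{\varepsilon/2}$.

## 3 Repeated Threshold Queries

With several thresholds, a vertex takes part in many runs of AboveThreshold. This section shows that $T$ runs on counting queries cost about $\sqrt T$ in error.

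### 3.1 A Pure Mechanism

A *counting query* on $x\in\{0,1\}^d$ has the form $q(x)=\theta-\sum_{j\in S}x_j$. An answer is *$\alpha$-correct* if it is $\top$ whenever $q(x)\ge\alpha$ and $\bot$ whenever $q(x)\le-\alpha$. An *instance* answers adaptive queries until its first $\top$. There are $T$ instances, and $N\ge3$ bounds $d$, $T$, and the total number of queries.

> **Algorithm 1: Repeated AboveThreshold**
>
> 1. Set $\lambda=6\log(N)/\varepsilon$ and $\tau=\sqrt{T\lambda/\varepsilon}$.
> 2. Draw independent integers $z_j$ with $\Pr[z_j=a]\propto N^{-3|a|}$, and set $\tilde x=x+\lambda z$.
> 3. Give each instance a counter $Z=1$.
> 4. When an instance receives $q$, set $w=e^{q(\tilde x)/\tau}$ and add $w$ to its counter $Z$. Answer $\top$ with probability $w/Z$, and $\bot$ otherwise.

**Theorem 3.1.** *Algorithm 1 is $\varepsilon$-differentially private. With probability at least $1-4/N^2$, all answers are $\alpha$-correct for $\alpha=4\tau\log N=O(\sqrt T\log^{3/2}(N)/\varepsilon)$.*

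*Proof.* Fix the queries and answers. Let $p(\tilde x)$ be the probability of these answers given $\tilde x\in\mathbb R^d$. An instance that answers $\bot$ to all its $t$ queries contributes $1/Z_t$. One that stops at query $t$ contributes $w_t/(Z_{t-1}Z_t)$.

The function $\log w_t$ is affine. The second derivative of $\log Z_t$ in any coordinate is the variance of a variable with values in $\{0,-1/\tau\}$, so it is at most $1/(4\tau^2)$. Hence $\partial_j^2\log p\ge-\kappa$, where $\kappa=T/(2\tau^2)=\varepsilon/(2\lambda)$.

Let $M(x)=\mathbb E_z\,p(x+\lambda z)$. Mixtures of log-convex functions are log-convex, so
$$\varphi(a)=\log M(x+ae_j)+\kappa a^2/2$$
is convex. Shifting $z_j$ by one gives $M(x\pm\lambda e_j)\le N^3M(x)$. Since $\lambda\ge1$,
$$\log\frac{M(x\pm e_j)}{M(x)}\le\varphi(\pm1)-\varphi(0)\le\frac{\varphi(\pm\lambda)-\varphi(0)}{\lambda}\le\frac{3\log N}{\lambda}+\frac{\kappa\lambda}{2}\le\varepsilon.$$
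This proves privacy.

For accuracy, $z=0$ except with probability $2/N^2$. Condition on this event. A query with $q(x)\le-\alpha$ receives $\top$ with probability at most $N^{-4}$.

Within an instance, $Z_t\cdot\mathbb 1[\text{no }\top\text{ through query }t]$ is a nonnegative martingale starting at $1$. Answering $\bot$ when $q(x)\ge\alpha$ makes it exceed $N^4$. By the maximal inequality, this ever happens with probability at most $N^{-4}$. A union bound completes the proof. ∎

### 3.2 A Lower Bound for Grid Queries

Our graph construction will select $m^2$ queries using only $2m$ sets.

**Definition 3.2.** An *$m$-grid family* consists of a pool $P$, an integer $\theta$, and sets $Q_{1,r},Q_{2,r}\subseteq P$ for $r\in[m]$. Its queries on $X\subseteq P$ are
$$f_{r,r'}(X)=|X\cap(Q_{1,r}\cup Q_{2,r'})|-\theta.$$
A mechanism *has sign error $\zeta$* if, for every $X$, with probability at least $2/3$ it outputs $y\in\{\pm1\}^{m\times m}$ that agrees in sign with all queries satisfying $|f_{r,r'}(X)|>\zeta$.

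**Lemma 3.3.** *There are constants $c_0\in(0,1)$ and $B_0$ with the following property. Let $m$ be a power of two, let $B$ be an integer with $B_0\le B\le m$, and let $\delta\le\varepsilon/B$. Then some $m$-grid family with $|P|\le m^2B/\varepsilon$ admits no $(\varepsilon,\delta)$-private mechanism with sign error $c_0m\sqrt{\log B}/\varepsilon$.*

*Proof.* We use the following consequence of [Ver18, Theorem 4.4.5]. For an absolute constant $C_0\ge1$ and $g\le m$, a uniformly random $m\times g$ sign matrix has operator norm at most $C_0\sqrt m$, except with probability $2e^{-4m}$. Set
$$\gamma=(10C_0)^{-2},\qquad g=\lfloor m/\log(eB)\rfloor,\qquad s=\lfloor\gamma g\rfloor,\qquad\lambda=\lfloor\log(B)/(8\varepsilon)\rfloor.$$
For a large enough integer $B_0$, we have $\lambda\ge1$, $s\ge\gamma g/2>0$, $sB\ge g$, and $4/(\gamma\sqrt B)\le\gamma$.

Since $\binom{sB}{g}\le(eB)^g\le e^m$, there is an $m\times sB$ sign matrix $A$ in which every submatrix of $g$ columns has norm at most $C_0\sqrt m$. Split its columns into $s$ blocks of size $B$. Let $H$ be an $m\times m$ Hadamard matrix.

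**The family.** For each $i\in[m]$, column $p$, and sign $\xi$, the pool contains a *bundle* of $2\lambda$ elements, with $\lambda$ of each type $\omega\in\{\pm1\}$. An element of type $\omega$ belongs to $Q_{1,r}$ when $\xi H_{ri}=\omega$, and to $Q_{2,r'}$ when $A_{r'p}=-\omega$.

Checking the four sign patterns shows that the bundle meets $Q_{1,r}\cup Q_{2,r'}$ in exactly $\lambda(3+\xi H_{ri}A_{r'p})/2$ elements. The pool has size $4\lambda msB\le m^2B/\varepsilon$. Set $\theta=3\lambda ms/2$.

For each $i\in[m]$ and $j\in[s]$, independently choose a uniform column $p_{ij}$ in block $j$ and a uniform sign $\xi_{ij}$. Let $X$ be the union of these $ms$ bundles. Then
$$f_{r,r'}(X)=\frac\lambda2F_{r,r'},\qquad F_{r,r'}=\sum_{i,j}\xi_{ij}H_{ri}A_{r'p_{ij}}.$$

**Accuracy forces correlation.** Suppose a private mechanism has sign error $\zeta\le\lambda\sqrt{ms}/40$, and let $\mathcal E$ be its success event. Each $F_{r,r'}$ is a sum of $ms$ independent uniform signs. Its second and fourth moments give $\mathbb E|F_{r,r'}|\ge\sqrt{ms/3}$. On $\mathcal E$ we have $y_{r,r'}F_{r,r'}\ge|F_{r,r'}|-4\zeta/\lambda$. Since $\Pr[\mathcal E\mid X]\ge2/3$,
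$$\mathbb E\big[\mathbb 1_{\mathcal E}\langle y,F\rangle\big]\ge\Big(\frac{2}{3\sqrt3}-\frac1{10}\Big)m^2\sqrt{ms}>\frac14m^2\sqrt{ms}.\tag{1}$$

**Correlation locates bundles.** Put $z_i=\sum_rH_{ri}\,y_{r,\cdot}\in\mathbb R^m$. Orthogonality gives $\sum_i\|z_i\|^2=m^3$. Let $J_i$ index the $g$ entries of $A^\top z_i$ of largest magnitude, with ties broken by a fixed rule. These entries have Euclidean norm at most $C_0\sqrt m\|z_i\|$. Every other entry therefore has magnitude at most $C_0\sqrt{m/g}\,\|z_i\|$.

Let $h_i=|\{j:p_{ij}\in J_i\}|$ and $h=\sum_ih_i$. Applying Cauchy–Schwarz twice,
$$\langle y,F\rangle=\sum_{i,j}\xi_{ij}(A^\top z_i)_{p_{ij}}\le C_0\sqrt m\sum_i\|z_i\|\Big(\sqrt{h_i}+\frac s{\sqrt g}\Big)\le C_0m^2\big(\sqrt h+\sqrt{\gamma ms}\big).\tag{2}$$

**Privacy hides bundles.** Resampling the bundle indexed by $(i,j)$ changes at most $4\lambda$ elements of $X$. It preserves the law of $y$ and makes $y$ independent of the original $p_{ij}$. Since $e^{4\lambda\varepsilon}\le\sqrt B$, Lemma 2.2 gives
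$$\Pr[p_{ij}\in J_i]\le\sqrt B\left(\frac{\mathbb E|J_i\cap\text{block }j|}{B}+\frac1B\right).$$
Summing yields $\mathbb Eh\le m(g+s)/\sqrt B\le\gamma ms$. The right side of (2) is nonnegative, and its expectation is at most $2C_0\sqrt\gamma\,m^2\sqrt{ms}=m^2\sqrt{ms}/5$. This contradicts (1).

Finally, $\lambda\sqrt{ms}=\Omega(m\sqrt{\log B}/\varepsilon)$, as required. ∎

Using one instance per query shows that the factor $\sqrt T$ in Theorem 3.1 is necessary.

## 4 The Lower Bound for Bi-Core Decomposition

We construct the clock in Section 4.1 and use it to embed an arbitrary grid family in Section 4.2. Neither step involves privacy. Section 4.3 chooses the parameters.

For now, allow each vertex its own *demand*. A set is *feasible* if each of its vertices has at least as many neighbors in the set as it demands. Unions of feasible sets are feasible, so there is a largest one, the core. We call its vertices *alive* and the others *dead*.

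**Lemma 4.1.** *Let $S$ be the core and let $Z$ be any vertex set. Delete $Z$, and reduce each remaining demand by the number of neighbors in $S\cap Z$. The resulting core is $S\setminus Z$.*

*Proof.* The set $S\setminus Z$ is feasible for the reduced demands. If $S'$ is feasible for them, then $S'\cup S$ is feasible for the original demands, so $S'\subseteq S$. ∎

### 4.1 A Clock That Tolerates Feedback

A *timed graph* is a bipartite graph on $U\cup W$ with an integer offset $\theta(x)$ at each vertex. At time $t$, the demand of $x$ is $\theta(x)+t$ if $x\in U$, and $\theta(x)-t$ if $x\in W$.

**Definition 4.2.** An *$\ell$-bit clock of capacity $K$* is a timed graph with disjoint sets of *outputs* $O^U_{i,b}\subseteq U$ and $O^W_{i,b}\subseteq W$, for $i\in[\ell]$ and $b\in\{0,1\}$, of sizes
$$|O^W_{i,b}|=1+b2^i,\qquad|O^U_{i,b}|=1+(1-b)2^i.$$
At each time $t\in[2^\ell]$, an output indexed by $(i,b)$ must be alive exactly when bit $i$ of $t$ equals $b$. This must remain true when the demands of the outputs are lowered by arbitrary individual amounts between $0$ and $K$.

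In particular, the numbers of live outputs at time $t$ are
$$\ell+t\quad\text{in }W,\qquad\ell+2^\ell-1-t\quad\text{in }U.\tag{3}$$
A vertex joined to all outputs on the opposite side thus gains or loses neighbors at exactly the rate at which its demand changes.

**Lemma 4.3.** *For every multiple $\ell$ of $32$ and integer $K\ge0$, there is an $\ell$-bit clock of capacity $K$ with $O(2^\ell+2^{\ell/4}K)$ vertices.*

*Proof.* The empty graph is a $0$-bit clock. Put $\rho=32$ and $R=2^\rho$. Suppose $\Gamma$ is an $(\ell-\rho)$-bit clock of capacity $K$ with $n'$ vertices. We add the top $\rho$ bits. Set
$$\Lambda=2^\ell,\qquad g=\Lambda/R,\qquad M=K+n'+\Lambda,\qquad d=\Lambda+\rho M.$$
A *literal* is a pair $h=(i,b)$ with $\ell-\rho\le i<\ell$. A digit $r\in[R]$ *satisfies* it if bit $i$ of $rg$ equals $b$. Each digit satisfies $\rho$ of the $2\rho$ literals.

To give a vertex *level $q$* means to give it offset $q+1$ if it is in $U$, and $q+\Lambda$ if it is in $W$. Its demand then lies between $q+1$ and $q+\Lambda$ at all times $t\in[\Lambda]$.

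**Construction.** All joins below are complete bipartite.

- *Detectors.* For each $r\in[R]$, create and join sets $X_r\subseteq U$ and $Y_r\subseteq W$, each of size $\Lambda$. Their demands at time $t$ are $d+t-((r+1)g-1)$ and $d+rg-t$, respectively.
- *Amplifiers.* For each literal $h$, create $A^U_h\subseteq U$ and $A^W_h\subseteq W$, each of size $M$, with levels $|O^W_h|$ and $|O^U_h|$, respectively. If $r$ satisfies $h$, join $X_r$ to $A^W_h$ and $Y_r$ to $A^U_h$. Each detector vertex now has degree $d$.
- *New outputs.* For each literal $h$, create $O^U_h$ and $O^W_h$ with level $K+n'$. Join $O^U_h$ to $A^W_h$, and $O^W_h$ to $A^U_h$.
- *The smaller clock.* Join each vertex of $\Gamma$ to all new outputs on the opposite side. Increase the offsets in $\Gamma$ by $\rho$ on $U$, and by $\rho+\Lambda-g$ on $W$.

**Correctness.** Fix $t\in[\Lambda]$ and any permitted lowering of the output demands. Let $r^*=\lfloor t/g\rfloor$.

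If $r<r^*$, the demand on $X_r$ exceeds $d$. If $r>r^*$, the demand on $Y_r$ exceeds $d$. So one half of each detector $r\ne r^*$ is dead. A vertex in the other half has at most $d-\Lambda$ live neighbors and demand greater than $d-\Lambda$, so it is dead too.

Suppose $r^*$ does not satisfy $h$. The amplifiers of $h$ have no live detector neighbors. Their live degree is at most their level, so they are dead. An output of $h$ then has at most $n'$ live neighbors. Its demand is at least $n'+1$ even after lowering, so it is dead.

Now take detector $r^*$ together with the amplifiers and outputs of the literals it satisfies. Within this set, a detector vertex has degree $d$, which meets its demand because $r^*g\le t<(r^*+1)g$. Each amplifier or output vertex has degree equal to its level plus $\Lambda$. The set is feasible, so the new outputs behave as required.

There are $\rho+r^*g$ live new outputs in $W$ and $\rho+\Lambda-g-r^*g$ in $U$. Apply Lemma 4.1 with $Z$ the set of new vertices. The remaining demands are those of the original clock $\Gamma$ at time $t-r^*g$, with the given lowering. By induction, its outputs display the low bits of $t$.

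**Size.** Let $n_\ell$ be the number of vertices. Amplifiers contribute $4\rho M$, while detectors and new outputs contribute $O(\Lambda)$. Hence
$$n_\ell+K\le129\,(n_{\ell-32}+K)+O(2^\ell).$$
Since $129\le2^8$, unrolling gives $n_\ell\le2^{\ell/4}K+O\big(\sum_{j\ge0}2^{8j}2^{\ell-32j}\big)=O(2^{\ell/4}K+2^\ell)$. ∎

### 4.2 Embedding a Grid Family

**Lemma 4.4.** *Let $m>1$ be a power of $2^{16}$, and let $\mu$ be a positive multiple of $8$. For every $m$-grid family with $|P|\le\mu m^{3/2}$, there are bipartite graphs $G_X$, for $X\subseteq P$, on $n_1=O(\mu m^2)$ vertices with the following properties.*

1. *The vertex set contains $P$ and a vertex $v$. The only edges that depend on $X$ are $\{vp:p\in X\}$.*
2. *There are points $k_{r,r'}\in\{0,\dots,n_1\}^2$, independent of $X$, such that for all $|\sigma|\le\mu/4$,*
$$v\in C(k_{r,r'}+\sigma\mathbf 1)\iff f_{r,r'}(X)\ge\sigma.$$

*Proof.* Write $m^2=2^\ell$, and write each time as $t=t_1+mt_2$ with $t_1,t_2\in[m]$. Take an $\ell$-bit clock of capacity $4m^{3/2}$. By Lemma 4.3 it has $O(m^2)$ vertices. Replace each vertex by a class of $\mu$ twins, and each edge by a complete bipartite graph. Then add the following vertices.

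- Put $P$ in $W$, and join it to all twins of outputs in $U$.
- Put $v$ in $U$, and join it to $X$ and to all twins of outputs in $W$.
- For $j\in\{1,2\}$ and $r\in[m]$, put a *selector* $S_{j,r}$ of $\mu$ vertices in $U$. Join it to $Q_{j,r}$ and to all twins of outputs in $W$, with these exceptions: whenever the condition $t_j=r$ prescribes value $b$ for bit $i$ of $t$, omit one twin class from $O^W_{i,1-b}$.

For a time $t$ and a shift $|\sigma|\le\mu/4$, use the following demands.

| Vertex | Demand |
|---|---|
| twin of a clock vertex with demand $q$ at time $t$ | $\mu q-\mu/2+\sigma$ |
| vertex of $S_{j,r}$ | $\mu(\ell+t)+\lvert Q_{j,r}\rvert-\mu/2+\sigma$ |
| pool vertex | $\mu(\ell+m^2-1-t)+\mu/2+\sigma$ |
| $v$ | $\mu(\ell+t)+\theta+\sigma$ |

**The clock still works.** By symmetry, twins are alive or dead together. Let $e(x)$ be the number of live neighbors outside the clock of a twin of $x$. By Lemma 4.1 and the integrality of degrees, the live twin classes form the core of the original clock with the demand of $x$ lowered by
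$$\left\lfloor\frac{\mu/2-\sigma+e(x)}{\mu}\right\rfloor.$$
This is zero unless $x$ is an output. For outputs it lies between $0$ and $4m^{3/2}$, because $e(x)\le2m\mu+|P|+1$. Thus the outputs display $t$, and (3) applies.

**The selectors choose the query.** If $t_j\ne r$, some twin class omitted by $S_{j,r}$ is alive. Its vertices then have at most $\mu(\ell+t-1)+|Q_{j,r}|$ live neighbors, so they are dead.

A pool vertex needs $\mu/2+\sigma\ge2$ live neighbors outside the clock. If it lies outside $Q=Q_{1,t_1}\cup Q_{2,t_2}$, the only candidate is $v$, so it is dead. On the other hand, adding $S_{1,t_1}\cup S_{2,t_2}\cup Q$ to the core gives a feasible set. Thus the live pool is exactly $Q$. It follows that $v$ is alive if and only if $|X\cap Q|\ge\theta+\sigma$.

**Removing individual demands.** Each demand is an integer offset $\theta'(x)$ plus $\mu t+\sigma$ on $U$, or plus $-\mu t+\sigma$ on $W$. Let $n_0=O(\mu m^2)$ be the larger of $\mu m^2$ and the number of vertices.

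Clip the offsets to the interval from $-n_0$ to $2n_0$. This changes only demands that are always met or never met, and preserves their behavior. Add a complete bipartite graph $K_{3n_0,3n_0}$, and join each old vertex $x$ to $2n_0-\theta'(x)$ of its vertices on the opposite side. Set
$$k_{t_1,t_2}=(2n_0+\mu t,\;2n_0-\mu t).$$
Both coordinates of $k_{t_1,t_2}+\sigma\mathbf 1$ are at most $3n_0$, so the added vertices are alive. By Lemma 4.1, the old vertices face exactly the clipped demands. ∎

### 4.3 Proof of the Lower Bound

*Proof of Theorem 1.3 for bipartite graphs.* Let $\mathcal L=\log\min\{n,1/\delta\}$. For a power $m\le n$ of $2^{16}$, set
$$B=\big\lfloor\min\{m,1/\delta\}^{1/2}\big\rfloor,\qquad\mu=8\big\lceil m\sqrt{\log B}/\varepsilon\big\rceil.$$
If $m$ is large and $c$ is small, then $B\ge B_0$. Also $\delta B\le\sqrt\delta\le\varepsilon$, so Lemma 3.3 applies. Its pool has size at most $m^{5/2}/\varepsilon\le\mu m^{3/2}$. Lemma 4.4 embeds the family in a graph with at most $C_1m^3\sqrt{\mathcal L}/\varepsilon$ vertices, for a constant $C_1$.

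Choose the largest $m$ for which this quantity is at most $n$, and pad with isolated vertices. Then $m=\Theta((\varepsilon n/\sqrt{\mathcal L})^{1/3})=n^{\Omega(1)}$, so $\log B=\Theta(\mathcal L)$. Put
$$\zeta_0=c_0m\sqrt{\log B}/\varepsilon=\Theta\big((n\mathcal L/\varepsilon^2)^{1/3}\big),$$
and note that $\zeta_0\le\mu/4$.

Given a private $\zeta_0$-approximate decomposition of $G_X$, output $y_{r,r'}=1$ exactly when $v\in\hat C(k_{r,r'})$. If $f_{r,r'}(X)>\zeta_0$, then $v\in C(k_{r,r'}+\zeta_0\mathbf 1)$, so $y_{r,r'}=1$. If $f_{r,r'}(X)<-\zeta_0$, then $v\notin C(k_{r,r'}-\zeta_0\mathbf 1)$, so $y_{r,r'}=-1$.

Changing one element of $X$ changes one edge at $v$. We have therefore obtained a private mechanism with sign error $\zeta_0$, contradicting Lemma 3.3. ∎

## 5 Private Algorithms for Two Thresholds

### 5.1 Reduction to Diagonals

Fix an integer $1\le h\le n$, and let $J=\lceil n/h\rceil$. For $j\in\{-J,\dots,J\}^{L-1}\times\{0\}$, define the core number of $v$ on *diagonal* $j$ by
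$$\kappa_j(v)=\max\{s\in\mathbb Z:v\in C(hj+s\mathbf 1)\}.$$
Cores are full when all thresholds are nonpositive, and empty when all are at least $n$. Hence $-Jh\le\kappa_j(v)<2Jh$.

**Lemma 5.1.** *Estimates satisfying $|\hat\kappa_j(v)-\kappa_j(v)|\le2h$ for all $j,v$ yield a $3h$-approximate decomposition.*

*Proof.* Given $k$, set $j_i=\lfloor(k_i-k_L)/h\rfloor$ and $\hat C(k)=\{v:\hat\kappa_j(v)\ge k_L\}$. The point $k'=hj+k_L\mathbf 1$ satisfies $k-h\mathbf 1\le k'\le k$. Moreover, $C(k'+2h\mathbf 1)\subseteq\hat C(k)\subseteq C(k'-2h\mathbf 1)$. The claim follows by monotonicity. ∎

### 5.2 An Optimal Central Algorithm

For $L=2$, identify $j$ with its first coordinate. Monotonicity gives
$$\kappa_{j-1}(v)-h\le\kappa_j(v)\le\kappa_{j-1}(v).\tag{4}$$
Once one diagonal is known, each vertex is therefore uncertain at only a constant number of grid points on the next. We read its edges only at those points. Let $p=7\lceil D+2\rceil$ and $h=\lceil C(n\log(2/\delta)/\varepsilon^2)^{1/3}\rceil$, where $C$ is sufficiently large in terms of $D$.

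> **Algorithm 2: Central two-threshold decomposition**
>
> For $j=-J,\dots,J$:
>
> 1. For each multiple $s$ of $h$ with $-(J+1)h\le s\le2Jh$, put $k=(s+jh,s)$ and perform one *step*:
>    - If $j>-J$, mark $v$ *in* when $s\le\hat\kappa_{j-1}(v)-4h$, and *out* when $s\ge\hat\kappa_{j-1}(v)+4h$. Unmarked vertices are *free*.
>    - For each free $v$, draw a fresh integer $\eta_v$ with $\Pr[\eta_v=a]\propto(h-|a|)^p$ for $|a|<h$.
>    - Peel to find the largest set $S_{j,s}$ that contains all vertices marked in, avoids all vertices marked out, and satisfies $|N_i(v)\cap S_{j,s}|\ge k_i+\eta_v$ for every free member $v$ and $i\in I(v)$.
> 2. Set $\hat\kappa_j(v)=\max\{s:v\in S_{j,s}\}$.

**Lemma 5.2.** *Algorithm 2 is $(\varepsilon,\delta)$-edge differentially private, even if all sets $S_{j,s}$ are released.*

*Proof.* Let $G,G'$ differ in an edge between $u$ and $v$. Fix the earlier outputs, and hence the marks in the current step. If neither endpoint is free, the step has the same law on both graphs. Each vertex is free in at most $(3J+2)+7\cdot2J\le19J$ steps, so at most $38J$ steps are *relevant*.

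Suppose noise $\eta$ produces $S$ on $G$. Define $\eta'$ as follows.

- If $G'$ has the extra edge, increase the noise by one at each free endpoint outside $S$.
- If $G$ has the extra edge, decrease the noise by one at each free endpoint inside $S$.

In both cases $S$ is feasible for $(G',\eta')$. Let $S'\supseteq S$ be the output for $(G',\eta')$. We claim that $S'$ is feasible for $(G,\eta)$. Free members of $S$ already have enough neighbors in $S$. A free member of $S'\setminus S$ can lose a neighbor in passing to $G$ only in the first case, and then its thresholds also fall by one. This proves the claim, so $S'=S$.

For fixed $S$, the map $\eta\mapsto\eta'$ is a translation. Let $\xi$ be the sum of $p/(h-|\eta_x|)$ over the free endpoints $x$. Since $(1-1/d)^p\ge1-p/d$ for $d\ge1$, the probability of $\eta'$ is at least $1-\xi$ times that of $\eta$. The step laws $P,P'$ therefore satisfy
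$$P(S)-P'(S)\le\mathbb E\big[\xi\cdot\mathbb 1[\text{the output on }G\text{ is }S]\big].\tag{5}$$
The same holds with the graphs exchanged. Appendix A shows that (5), over at most $38J$ adaptively chosen steps, implies $(\varepsilon,\delta)$-privacy. ∎

**Lemma 5.3.** *Algorithm 2 always satisfies $|\hat\kappa_j(v)-\kappa_j(v)|\le2h$.*

*Proof.* Use induction on $j$. By (4) and the induction hypothesis, vertices marked in belong to $C(k+h\mathbf 1)$, and vertices marked out lie outside $C(k-h\mathbf 1)$. On the first diagonal there are no marks.

Since $|\eta_v|<h$, the set $C(k+h\mathbf 1)$ is feasible for the step, so it is contained in $S_{j,s}$. Every member of $S_{j,s}$, whether free or marked in, then meets the thresholds $k-h\mathbf 1$ within $S_{j,s}$. Thus
$$C(k+h\mathbf 1)\subseteq S_{j,s}\subseteq C(k-h\mathbf 1).$$
The largest multiple of $h$ that is at most $\kappa_j(v)-h$ lies in the range of $s$. Hence $\hat\kappa_j(v)$ is defined and $\kappa_j(v)-2h<\hat\kappa_j(v)\le\kappa_j(v)+h$. ∎

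The algorithm performs $O(J^2)$ peelings. Lemmas 5.1–5.3 now prove Theorem 1.4.

### 5.3 A Local Protocol with Pure Privacy

We run the peeling procedure of [DLL23] on each diagonal, with Algorithm 1 answering the threshold queries. Each vertex has one copy of Algorithm 1 on its adjacency bits, with privacy parameter $\varepsilon/2$ and $T=(2J+1)^{L-1}$ instances, one per diagonal.

> **Algorithm 3: Local decomposition**
>
> For each diagonal $j$, start with $S=V$ and $\hat\kappa_j\equiv-Jh$. For $s=-Jh,\dots,2Jh$:
>
> 1. Put $k=hj+s\mathbf 1$.
> 2. Each $v\in S$ submits $k_i-|N_i(v)\cap S|$ to its instance $j$ for each $i\in I(v)$, stopping if it receives $\top$, and publishes the answers.
> 3. Remove the vertices that answered $\top$. If there were any, return to line 2.
> 4. Set $\hat\kappa_j(v)=s$ for all $v\in S$.

*Proof of Theorem 1.5.* The transcript determines all queries. Privacy follows from Theorem 3.1 and Section 2.1.

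Take $N$ polynomial in $n$. With probability $1-O(1/n)$, all answers are $\alpha$-correct for
$$\alpha=O\big((n/h)^{(L-1)/2}\log^{3/2}(n)/\varepsilon\big).\tag{6}$$
Suppose $\alpha\le h$. At line 4, every member of $S$ has just answered $\bot$ to all its queries, so $S\subseteq C(k-h\mathbf 1)$. No vertex of $C(k+h\mathbf 1)$ has been removed, since the first such removal would be an incorrect $\top$. Hence $|\hat\kappa_j(v)-\kappa_j(v)|\le h$.

For $L=2$, some $h=O(n^{1/3}\log(n)/\varepsilon^{2/3})$ ensures $\alpha\le h$. Lemma 5.1 completes the proof. ∎

## 6 Related Problems

### 6.1 Directed and Two-Layer Cores

*Proof of the remaining cases of Theorem 1.3.* Start from $G_X$ in Lemma 4.4 and add a set $Z$ of $n_1+1$ vertices. This changes only the constant $C_1$ in Section 4.3. All thresholds used there are at most $n_1$.

For directed graphs, orient the old edges from $U$ to $W$. Add all arcs within $Z$, from $Z$ to $U$, and from $W$ to $Z$. The set $Z$ is alive. It satisfies the in-degree constraints on $U$ and the out-degree constraints on $W$. The remaining constraints are those of the bi-core.

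For two layers, place the public edges in both layers and the edges $\{vp:p\in X\}$ in layer 1. Make $Z$ a clique in both layers. Join it to $W$ in layer 1 and to $U$ in layer 2. The remaining constraints are again those of the bi-core, except that pool vertices do not count $v$. The proof of Lemma 4.4 used only that $v$ contributes at most one neighbor to them, so its conclusion is unchanged. ∎

### 6.2 Three or More Layers

*Proof of Theorem 1.6.* For the lower bound, take the family of Lemma 3.3 with $B=B_0$, and set $\mu=8\lceil m\sqrt{\log B_0}/\varepsilon\rceil$. We first build a graph in which each vertex has a *type* in $\{1,2,3\}$ and has a demand only in that layer. Fix $t_1,t_2\in[m]$ and $|\sigma|\le\mu/4$.

For $j\in\{1,2\}$ and $r\in[m]$, create a set $D_{j,r}$ of $2\mu$ vertices of type $j$, with demand $\mu(t_j-r)-\mu/2+\sigma$. All edges will be in layer 3, so this set is alive exactly when $r\ge t_j$.

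The pool and the vertex $v$ have type 3. For $p\in P$, write $q_j(r)=\mathbb 1[p\in Q_{j,r}]$ and $q_j(m)=0$. Join $p$ to $\mu(1+q_j(r)-q_j(r+1))$ vertices of $D_{j,r}$. By telescoping, its number of live neighbors in these sets is
$$\mu(2m-t_1-t_2)+\mu\big(q_1(t_1)+q_2(t_2)\big).$$
Give $p$ demand $\mu(2m-t_1-t_2)+\mu/2+\sigma$. With or without an edge to $v$, it is alive exactly when $p\in Q_{1,t_1}\cup Q_{2,t_2}$.

Join $v$ to $X$ and to $\mu$ vertices of each $D_{j,r}$. Give it demand $\mu(2m-t_1-t_2)+\theta+\sigma$. Then $v$ is alive exactly when $f_{t_1,t_2}(X)\ge\sigma$.

A vertex $x$ of type $i$ has demand $\theta'(x)+a_i+\sigma$, where $\theta'(x)$ is an integer and $a=(\mu t_1,\mu t_2,-\mu(t_1+t_2),0,\dots,0)$. Let $n_0=4\mu m+|P|+1=O(m^2/\varepsilon)$, and clip the offsets as in Lemma 4.4. Add $3n_0+1$ vertices forming a clique in every layer. Join each old vertex $x$ to $2n_0-\theta'(x)$ of them in its own layer, and to all of them in the other layers. The thresholds $a+(2n_0+\sigma)\mathbf 1$ now realize the demands above.

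Choose a power of two $m=\Theta(\sqrt{\varepsilon n})$ so that the graph has at most $n$ vertices. The reduction in Section 4.3 gives error $\Omega(m/\varepsilon)=\Omega(\sqrt{n/\varepsilon})$.

For the upper bound with $L=3$, use Algorithm 3. By (6), some $h=O(\sqrt{n/\varepsilon}\log^{3/4}n)$ ensures $\alpha\le h$.

For general $L$, each vertex publishes its adjacency bits with independent $\mathrm{Lap}(2/\varepsilon)$ noise. For each $k$, the curator peels in synchronous rounds, estimating the degrees of each vertex from that vertex's report. Until $v$ is removed, the process agrees with a run in which $v$ is never removed. The sets in that run are independent of $v$'s noise.

Thus each error that matters is a sum of at most $n$ Laplace variables over a set independent of them. Bernstein's inequality and a union bound over the $O(n^{L+2})$ estimates bound all these errors by $O(\sqrt{n\log n}/\varepsilon)$ with probability $1-O(1/n)$. The two core inclusions follow as in Section 5.3. ∎

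### 6.3 The Sensitivity Parameter of MAT

MAT receives vector queries $f_1,f_2,\dots$ and reports the first threshold crossing in each coordinate. Its privacy proof in [DLL23] requires the parameter $\Delta$ to bound
$$\sum_j\max_i|f_{i,j}(G)-f_{i,j}(G')|.$$
This quantity is at most $2$ for ordinary peeling, so the core decomposition result of [DLL23] is unaffected by what follows. The statement of MAT could also be read as bounding only the $\ell_1$-sensitivity of each vector. Under that weaker assumption, no mechanism has polylogarithmic error, even for degree queries.

**Corollary 6.1.** *Let $\delta\le c\varepsilon^2$. Suppose an $(\varepsilon,\delta)$-edge differentially private mechanism handles polynomially many coordinates and adaptive vector queries, each of $\ell_1$-sensitivity at most $2$, stopping each coordinate at its first $\top$. If all its answers are $\alpha$-correct with probability at least $2/3$, then $\alpha=\Omega((n/\varepsilon^2)^{1/3})$.*

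*Proof.* We may assume $0<\alpha\le n$. Use this mechanism in Algorithm 3 on a bipartite graph, with $h=\lceil\alpha\rceil$ and one coordinate for each pair of a vertex and a diagonal. Process the diagonals one at a time, giving idle coordinates the constant query $-\alpha$. Each query vector has $\ell_1$-sensitivity at most $2$. The result is a $3h$-approximate decomposition, so Theorem 1.3 applies. ∎

## Appendix A: Composition for Lemma 5.2

Constants in this appendix may depend on $p$, but not on $C$. For $1\le q\le p$, the noise satisfies
$$\mathbb E(h-|\eta|)^{-q}\le\frac{2\sum_{d=1}^hd^{p-q}}{\sum_{d=1}^hd^p}\le2(p+1)h^{-q}.$$
Hence $\mathbb E\xi^q=O(h^{-q})$.

Consider one relevant step. Put $M(S)=\max\{P(S),P'(S)\}$ and, where $M(S)>0$, put $\psi(S)=|P(S)-P'(S)|/M(S)$. By (5), $\psi(S)$ is at most the conditional expectation of $\xi$ given $S$, on whichever graph makes $S$ more likely. Jensen's inequality gives
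$$\sum_SM(S)\psi(S)^q\le2\,\mathbb E\xi^q=O(h^{-q}).\tag{7}$$

Let $\beta=2\log(2/\delta)/\varepsilon\ge1$. Call $S$ *good* if $\psi(S)\le1/(4\beta)$, and *bad* otherwise. Using (7) with $q=p$ and $q=2$,
$$P(\text{bad})=O((\beta/h)^p),\qquad\sum_{S\text{ bad}}|P(S)-P'(S)|=O(\beta/h^2).$$

For good $S$, the number $y=P'(S)/P(S)-1$ satisfies $|y|\le2\psi(S)\le1/(2\beta)$. Thus $(1+y)^{-\beta}\le1-\beta y+O(\beta^2y^2)$. Since $P'-P$ sums to zero,
$$\sum_{S\text{ good}}P(S)\left(\frac{P(S)}{P'(S)}\right)^\beta\le1+\beta\sum_{S\text{ bad}}|P(S)-P'(S)|+O(\beta^2/h^2)=1+O(\beta^2/h^2).$$

Whether a step is relevant is determined by the earlier outputs, and at most $38J$ steps are relevant. Let $Y$ be the total log-likelihood ratio. Iterating the conditional bound gives
$$\mathbb E\big[e^{\beta Y}\,\mathbb 1[\text{all steps are good}]\big]\le\exp\big(O(J\beta^2/h^2)\big)\le2/\delta.$$
The last inequality holds for large $C$, because $J\beta^2/h^2\le8\log(2/\delta)/C^3$. By Markov's inequality, the probability that all steps are good and $Y>\varepsilon$ is at most $(2/\delta)e^{-\beta\varepsilon}=\delta/2$.

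Finally, $\varepsilon\ge n^{-1/2}$ and $\delta\ge n^{-D}$ imply $\beta/h\le n^{-1/7}$ for large $n$. The probability of any bad step is therefore $O(Jn^{-p/7})\le\delta/2$. Lemma 2.2 completes the proof. ∎
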